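# Gödel Modal Logics Over Witnessed Transitive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gödel modal logic $\mathbf{GW}$ is determined by the Kripke models with $[0,1]$-valued accessibility in which every modal formula attains its value at some world. Ferrari, Fiorentini, Giardini and Rodriguez proved that it has the finite model property and is PSPACE-complete. We study its extensions by any combination of seriality, reflexivity and transitivity. We give a sound and complete Hilbert calculus for each extension, and show that the finite model property holds exactly when transitivity is absent. The three transitive logics are nevertheless decidable, and we prove that they are EXPTIME-complete. So are the strictly larger logics of their finite models.

## 1 Introduction

Gödel modal logics describe necessity and possibility when both truth and accessibility come in degrees. Formulas take values in $[0,1]$, and $\Box$ and $\Diamond$ are computed as an infimum and a supremum over worlds. Caicedo and Rodríguez axiomatized the minimal logics and several of their extensions [5, 6]. They also observed that an infimum which is not attained can refute a formula valid in all finite models.

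A model is *witnessed* if these bounds are attained for every formula at every world. The notion comes from fuzzy description and predicate logics [11, 12]. Ferrari, Fiorentini and Rodriguez studied the logic of witnessed models with crisp accessibility [9]. With Giardini [8], they removed the crispness assumption and obtained the logic $\mathbf{GW}$. They gave a terminating calculus for $\mathbf{GW}$ and proved the finite model property and PSPACE-completeness. Reflexive, transitive and serial models were left as future work.

Transitivity changes the nature of the problem. Without it, selecting witnesses for the subformulas of the input produces a finitely branching tree, which is automatically witnessed for all other formulas. The transitive closure of an infinite tree need not have this property. Indeed, we exhibit a formula that is valid in all witnessed transitive models, but fails in a transitive model witnessing all its subformulas (Prop. 2.3). A decision procedure must therefore account for infinitely many witnessing conditions.

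Several related logics are known to be decidable. Balbiani, Diéguez, Fernández-Duque and McLean [1] proved the decidability of Gödel S4 over arbitrary models. That logic is strictly weaker than its witnessed counterpart, since it omits $\Box\neg\neg p\to\neg\neg\Box p$. Borgwardt, Distel and Peñaloza [2] decide a witnessed Gödel description logic without transitive roles. Borgwardt and Peñaloza [3] treat description logics with involutive negation and role inclusions, including transitivity, by tracking the order between the values of finitely many concepts determined by the input. Finally, [8] reports a recent axiomatization of the witnessed crisp logic. We know that work only through this report, and we claim no priority for the axiomatization in the absence of frame conditions.

In this paper we treat every combination of the three frame conditions, in the semantics of [8]. Let $\mathbf{GW}_X$ be the logic of the witnessed models satisfying a set $X$ of these conditions, and let $\mathbf{GW}^{\rm fin}_X$ be the logic of the finite ones. We show that one schema, added to the usual axioms, axiomatizes $\mathbf{GW}_X$ (Prop. 3.3). We then establish the following classification (Props. 4.1, 4.3 and 5.5).

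| Frame conditions | Finite model property | $\mathbf{GW}_X$ | $\mathbf{GW}^{\rm fin}_X$ |
|---|---|---|---|
| none [8]; serial; reflexive | yes | PSPACE-complete | the same logic |
| transitive; serial and transitive; reflexive and transitive | no | EXPTIME-complete | EXPTIME-complete |

The first row is a routine extension of [8]. The second is our main result, and it rests on two observations. Witnessing provides a least truth value at which a given formula fails, and hence an induction principle. Conversely, splitting the value $1$ into two adjacent values cannot destroy witnessing. Together they characterize the order types occurring in witnessed transitive models as a computable least fixed point.

We borrow order-based reasoning from [2, 4], type elimination from [14], the use of first-order compactness from [6], and the handling of prime theories from intuitionistic modal logic [10].

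## 2 Basic Definitions

Formulas are generated from countably many variables by $\bot,\land,\lor,\to,\Box,\Diamond$. A *modal formula* is one of the form $\Box\alpha$ or $\Diamond\alpha$. We write
$$\neg\alpha=\alpha\to\bot,\qquad \top=\neg\bot,\qquad \boxdot\alpha=\alpha\land\Box\alpha,\qquad \alpha\prec\beta=(\beta\to\alpha)\to\beta .$$

A *chain* is a linear order $V$ with endpoints $0\ne1$. On a chain, $\land$ is the minimum, $\lor$ is the maximum, and $a\to b$ is $1$ if $a\le b$ and $b$ otherwise. Thus
$$a\prec b=1\ \text{ if } a<b,\qquad a\prec b=b\ \text{ otherwise.}\tag{1}$$

A *model over $V$* is a triple $\mathfrak M=\langle W,R,e\rangle$, where $W\neq\emptyset$, $R:W\times W\to V$, and $e(w,p)\in V$ for each world $w$ and variable $p$. We set $e(w,\bot)=0$, evaluate the propositional connectives in $V$, and put
$$e(w,\Box\alpha)=\min_{u\in W}\big(R(w,u)\to e(u,\alpha)\big),\qquad e(w,\Diamond\alpha)=\max_{u\in W}\big(R(w,u)\land e(u,\alpha)\big).$$
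The model is *witnessed* if all these minima and maxima exist. A world $u$ attaining one of them is a *witness*. If $e(w,\Box\alpha)<1$, a witness satisfies $R(w,u)>e(u,\alpha)=e(w,\Box\alpha)$. Models with finitely many worlds are witnessed.

Let $X\subseteq\{\mathsf D,\mathsf T,\mathsf 4\}$. An *$X$-model* is a witnessed model satisfying the conditions named in $X$:

- $\mathsf D$ (seriality): for every $w$ there is $u$ with $R(w,u)=1$;
- $\mathsf T$ (reflexivity): $R(w,w)=1$;
- $\mathsf 4$ (transitivity): $R(w,u)\land R(u,z)\le R(w,z)$.

A formula is *valid* in a model if it has value $1$ at every world. The logic $\mathbf{GW}_X$ consists of the formulas valid in all $X$-models over $[0,1]$, and $\mathbf{GW}^{\rm fin}_X$ of those valid in the finite ones. In particular $\mathbf{GW}_\emptyset=\mathbf{GW}$. In a witnessed transitive model we have
$$R(w,u)\land e(w,\Box\alpha)\le e(u,\boxdot\alpha),\qquad R(w,u)\land e(u,\alpha\lor\Diamond\alpha)\le e(w,\Diamond\alpha).\tag{2}$$

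Embeddings of chains are always required to preserve $0$ and $1$. A *filter* is an upward closed set $F\subseteq V$ containing $1$ but not $0$. The map $h_F$ sends the elements of $F$ to $1$ and fixes the others.

**Lemma 2.1.**

1. Let $g$ be an embedding or a map $h_F$. Applying $g$ to $R$ and $e$ turns an $X$-model $\mathfrak M$ into an $X$-model $g\mathfrak M$, in which $\psi$ has value $g(e(w,\psi))$ at $w$.
2. The $X$-models over arbitrary chains are the models of a countable two-sorted first-order theory.
3. Allowing arbitrary chains changes neither $\mathbf{GW}_X$ nor $\mathbf{GW}^{\rm fin}_X$.

*Proof.* For point 1, $g$ is monotone and commutes with the propositional operations, so it preserves attained extrema and the frame conditions. For point 2, use one sort for worlds, one for values, and a function symbol for each $e(\cdot,\psi)$. Each clause above is then a first-order sentence. For point 3, take a countable elementary submodel containing the refuting world, and embed its chain into $[0,1]$. ∎

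The next lemma is the induction principle mentioned in the introduction.

**Lemma 2.2.** If $\gamma$ is not valid in a witnessed transitive model, then some world $u$ satisfies $e(u,\gamma)<1$ and $e(u,\gamma)\le e(u,\Box\gamma)$.

*Proof.* Let $e(w,\gamma)<1$. If $w$ is not as required, then $c=e(w,\Box\gamma)<1$. A witness $u$ satisfies $R(w,u)>e(u,\gamma)=c$, and (2) gives $e(u,\Box\gamma)\ge c$. ∎

**Proposition 2.3.** Some formula of $\mathbf{GW}_{\{\mathsf 4\}}$ is refuted in a reflexive transitive model in which all its modal subformulas have witnesses at every world.

*Proof.* With indices modulo $3$, let
$$\theta=\bigwedge_{i}\big(\neg\neg p_i\to(\Diamond p_{i+2}\prec\Diamond p_{i+1})\big),\qquad \beta_i=(\boxdot\theta\land\neg\neg p_i)\to\Diamond p_{i+1},\qquad\gamma=\bigwedge_i\beta_i .$$
On the crisp frame $(\omega,\le)$, let $e(n,p_i)$ be $1/(n+2)$ if $i\equiv n \pmod 3$, and $0$ otherwise. All the extrema needed to evaluate $\gamma$ exist, $\theta$ has value $1$ everywhere, and $e(0,\gamma)=1/3$.

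Suppose that $\gamma$ fails in a witnessed transitive model. Take $u$ as in Lemma 2.2, and take $i$ with $e(u,\beta_i)=e(u,\gamma)=c$. Then $e(u,p_i)>0$ and $e(u,\Diamond p_{i+1})=c<e(u,\boxdot\theta)$. By (1), $e(u,\Diamond p_{i+2})<c$. A witness $y$ for $\Diamond p_{i+1}$ satisfies $R(u,y)\ge c$ and $e(y,p_{i+1})\ge c>0$. By (2), $e(y,\boxdot\theta)\ge c>e(y,\Diamond p_{i+2})$. Hence $e(y,\beta_{i+1})<c$, which contradicts $e(u,\Box\gamma)\ge c$. ∎

We close the section with the formula that will separate finite models from witnessed ones. For a variable $a$, let $A_0=\neg a$ and $A_1=\neg\neg a$. At each world one of these has value $1$ and the other has value $0$. Put
$$\eta=(p\to q)\land\bigwedge_{i=0,1}\Big(A_i\to\big[(\Box(A_{1-i}\to q)\to q)\land(p\prec\Box(A_{1-i}\to p))\big]\Big),\qquad \varphi_0=\boxdot\eta\to q .$$

**Lemma 2.4.** The formula $\varphi_0$ is valid in every finite transitive model.

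*Proof.* Call $w$ *bad* if $e(w,\boxdot\eta)>e(w,q)$. Let $w$ be bad, with $e(w,A_i)=1$. From $e(w,\eta)>e(w,q)$ we obtain, in turn,
$$e(w,p)\le e(w,q),\qquad e(w,\Box(A_{1-i}\to q))\le e(w,q)<1,\qquad e(w,p)<e(w,\Box(A_{1-i}\to p)).$$
A witness $u$ for $\Box(A_{1-i}\to q)$ satisfies $e(u,A_{1-i})=1$, $e(u,q)<R(w,u)$ and $e(u,q)\le e(w,q)$. By (2), $u$ is bad. Therefore $e(u,p)\le e(u,q)<R(w,u)$, and so
$$e(w,p)<e(w,\Box(A_{1-i}\to p))\le R(w,u)\to e(u,p)=e(u,p).$$
Thus no bad world maximizes $p$ among the bad worlds, and a finite model has none. ∎

## 3 The Calculus $\mathcal H_X$

The calculus $\mathcal H_X$ extends Gödel–Dummett logic, with modus ponens, by the schemata and rules of the minimal Gödel modal logic [6]:
$$\begin{array}{llll}
(K_\Box)&\Box(\alpha\to\beta)\to(\Box\alpha\to\Box\beta)&(K_\Diamond)&\Diamond(\alpha\lor\beta)\to(\Diamond\alpha\lor\Diamond\beta)\\
(FS_1)&\Diamond(\alpha\to\beta)\to(\Box\alpha\to\Diamond\beta)&(FS_2)&(\Diamond\alpha\to\Box\beta)\to\Box(\alpha\to\beta)\\
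(N_\Box)&\text{from }\alpha\text{ infer }\Box\alpha&(N_\Diamond)&\text{from }\alpha\to\beta\text{ infer }\Diamond\alpha\to\Diamond\beta\\
(F_\Diamond)&\neg\Diamond\bot
\end{array}$$
To these we add the schema
$$(W)\qquad\Box(\alpha\prec\beta)\to(\Box\alpha\prec\Box\beta)$$
and the usual frame axioms:

- $\Diamond\top$, if $\mathsf D\in X$;
- $\Box\alpha\to\alpha$ and $\alpha\to\Diamond\alpha$, if $\mathsf T\in X$;
- $\Box\alpha\to\Box\Box\alpha$ and $\Diamond\Diamond\alpha\to\Diamond\alpha$, if $\mathsf 4\in X$.

As usual, $\Box$ is provably monotone and commutes with $\land$. Applying $(N_\Diamond)$ to $\alpha\to((\alpha\to\beta)\to\beta)$ and then using $(FS_1)$, we derive
$$\Box(\alpha\to\beta)\to(\Diamond\alpha\to\Diamond\beta).\tag{3}$$

**Proposition 3.1 (Soundness).** Every theorem of $\mathcal H_X$ belongs to $\mathbf{GW}_X$.

*Proof.* The axioms of the minimal logic are valid in all models over $[0,1]$, and its rules preserve validity in a model [6]. The frame axioms are immediate. Consider $(W)$ at a world $w$, and let $b=e(w,\Box\beta)$. By (1), the consequent has value $1$ unless $b<1$ and $e(w,\Box\alpha)\ge b$, in which case it has value $b$. In that case a witness $u$ for $\Box\beta$ satisfies $R(w,u)>e(u,\beta)=b$ and $e(u,\alpha)\ge b$. So $e(u,\alpha\prec\beta)=b$, and the antecedent has value at most $b$. ∎

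A *theory* is a set of formulas containing the theorems and closed under modus ponens. It is *prime* if it omits $\bot$ and contains a disjunct of each of its disjunctions. A *full valuation* maps all formulas into a chain, commutes with $\bot,\land,\lor,\to$, and sends the theorems to $1$. We use three standard facts.

- A theory containing no disjunction of members of a nonempty set $\Theta$ extends to a prime theory disjoint from $\Theta$.
- The Lindenbaum algebra of a prime theory $\Gamma$ is a chain. The quotient map $\psi\mapsto[\psi]$ is a full valuation, and $[\psi]\le[\chi]$ iff $\psi\to\chi\in\Gamma$.
- The preimage of a filter under a full valuation is a prime theory.

For valuations $v,v'$ and a value $r$ in a common chain, consider the condition
$$r\land v(\Box\psi)\le v'(\psi),\qquad r\land v'(\psi)\le v(\Diamond\psi)\qquad\text{for all }\psi.\tag{4}$$
The pair $(r,v')$ *witnesses* $\Box\alpha$ at $v$ if (4) holds and $r\to v'(\alpha)=v(\Box\alpha)$. It witnesses $\Diamond\alpha$ at $v$ if (4) holds and $r\land v'(\alpha)=v(\Diamond\alpha)$.

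**Lemma 3.2.** Let $v$ be a full valuation in a countable chain $V$, and let $\mu$ be a modal formula. Then $\mu$ is witnessed at $v$ by a pair $(r,v')$, where $v'$ is a full valuation in a countable extension of $V$.

*Proof.* Let $b=v(\mu)$. If $\mu=\Box\alpha$ and $b=1$, or $\mu=\Diamond\alpha$ and $b=0$, take $(0,v)$. Otherwise, let $F=\{x\mid x>b\}$ in the case $\mu=\Box\alpha$, and $F=\{x\mid x\ge b\}$ in the case $\mu=\Diamond\alpha$. Put $\Gamma=v^{-1}(F)$. We first find a prime theory $\Gamma'$ such that:

- (a) $\Box\psi\in\Gamma$ implies $\psi\in\Gamma'$, and $\psi\in\Gamma'$ implies $\Diamond\psi\in\Gamma$;
- (b) if $\mu=\Diamond\alpha$, then $\alpha\in\Gamma'$;
- (c) if $\mu=\Box\alpha$, then $\alpha\notin\Gamma'$, and $\alpha\to\psi\in\Gamma'$ whenever $v(\Box\psi)\ge b$.

Let $\Delta=\{\psi\mid\Box\psi\in\Gamma\}$. This set is closed under $\land$.

Suppose $\mu=\Diamond\alpha$. The set $\Theta=\{\chi\mid\Diamond\chi\notin\Gamma\}$ contains $\bot$ and is closed under $\lor$. If $\psi\to(\alpha\to\chi)$ were a theorem with $\psi\in\Delta$ and $\chi\in\Theta$, then (3) would give $\Diamond\chi\in\Gamma$. So $\Delta\cup\{\alpha\}$ extends to a prime theory $\Gamma'$ disjoint from $\Theta$.

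Suppose $\mu=\Box\alpha$, and let $\Delta'=\Delta\cup\{\alpha\to\psi\mid v(\Box\psi)\ge b\}$. Assume that the theory generated by $\Delta'$ contains $\alpha$. Then $\psi_0\to(\psi_1\prec\alpha)$ is a theorem for some $\psi_0\in\Delta$ and some $\psi_1$ with $v(\Box\psi_1)\ge b$. By $(W)$, the formula $\Box\psi_1\prec\Box\alpha$ is in $\Gamma$. But its value is $b\notin F$, a contradiction. Hence $\Delta'$ extends to a prime theory $\Gamma'$ omitting $\alpha$. If $\Diamond\psi\notin\Gamma$, then $v(\Diamond\psi)\le b$, so $(FS_2)$ gives $\psi\to\alpha\in\Delta$, and therefore $\psi\notin\Gamma'$. This proves (a)–(c).

Now let $L=V\setminus F$, and let $L'$ be the Lindenbaum chain of $\Gamma'$ without its top. On their disjoint union take the preorder generated by the two orders and by the following links:
$$v(\Box\psi)\le[\psi]\quad(\psi\notin\Gamma'),\qquad [\chi]\le v(\Diamond\chi)\quad(\Diamond\chi\notin\Gamma),\qquad [\alpha]\le b\quad(\text{if }\mu=\Box\alpha).$$
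By (a) and (c), each link joins an element of $L$ and an element of $L'$. A passage from $L$ through $L'$ and back has the form $v(\Box\psi)\le[\psi]\le[\chi]\le x$. We claim that $v(\Box\psi)\le x$ holds in $L$, and that it holds strictly if $[\psi]<[\chi]$.

Suppose the last link is $[\chi]\le v(\Diamond\chi)=x$. By (a) and $(FS_1)$, we have $\Box\psi\to\Diamond\chi\in\Gamma$. Since $x\notin F$, this gives $v(\Box\psi)\le x$. If equality holds, then $(FS_2)$ and (a) give $[\chi]\le[\psi]$. Suppose instead that the last link is $[\alpha]\le b$. Then the claim follows from $b=\max L$ and (c).

By the claim, no cycle of the preorder contains a strict inequality of $L$ or $L'$. Take its quotient and extend it to a linear order $L''$. Both $L$ and $L'$ embed into $L''$. Their least elements are identified, since $0\le v(\Box\bot)\le[\bot]\le v(\Diamond\bot)=0$.

Place $F$ above $L''$. If $\mu=\Diamond\alpha$, let $r=b$. If $\mu=\Box\alpha$, let $r$ be a new element between $L''$ and $F$. Set $v'(\psi)=1$ for $\psi\in\Gamma'$, and $v'(\psi)=[\psi]$ otherwise. Condition (4) follows from the links and from the fact that $r$ is a lower bound of $F$. If $\mu=\Diamond\alpha$, then $v'(\alpha)=1$. If $\mu=\Box\alpha$, then $v'(\alpha)=b<r$. In both cases $(r,v')$ witnesses $\mu$. ∎

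**Proposition 3.3 (Completeness).** For every $X\subseteq\{\mathsf D,\mathsf T,\mathsf 4\}$, the theorems of $\mathcal H_X$ are exactly the formulas of $\mathbf{GW}_X$.

*Proof.* If $\varphi$ is not a theorem, some full valuation in a countable chain gives it a value below $1$. Starting from this valuation, apply Lemma 3.2 countably many times. We obtain a tree of full valuations $v_x$ in one countable chain, with edges labelled by values, such that every modal formula is witnessed at every node by an outgoing edge.

Let $R(x,y)$ be the label of the edge from $x$ to $y$. If $\mathsf 4\in X$, extend $R$ to proper descendants by taking the least label on the path. If $\mathsf T\in X$, put $R(x,x)=1$. All other values of $R$ are $0$. Condition (4) holds for $v_x$, $R(x,y)$ and $v_y$, for all $x,y$. For loops this follows from the axioms for $\mathsf T$. For paths it follows from those for $\mathsf 4$, because two consecutive instances of (4) give
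$$r\land r'\land v(\Box\psi)\le r\land r'\land v(\Box\Box\psi)\le r'\land v'(\Box\psi)\le v''(\psi),$$
$$r\land r'\land v''(\psi)\le r\land v'(\Diamond\psi)\le v(\Diamond\Diamond\psi)\le v(\Diamond\psi).$$
Put $e(x,p)=v_x(p)$. By induction on formulas, all extrema exist and $e(x,\psi)=v_x(\psi)$. If $\mathsf D\in X$, the witnesses for $\Diamond\top$ give seriality. So $\varphi\notin\mathbf{GW}_X$ by Lemma 2.1. The converse is Prop. 3.1. ∎

## 4 The Finite Model Property

Fix a formula $\varphi$, and let $\Sigma$ be the set of subformulas of $\varphi$ and of $\Diamond\top$. For maps $v,v'$ from $\Sigma$ to a common chain, write $v\rightsquigarrow v'$ if
$$v(\Box\alpha)\le v'(\alpha)\land v'(\Box\alpha)\quad(\Box\alpha\in\Sigma),\qquad v'(\alpha)\lor v'(\Diamond\alpha)\le v(\Diamond\alpha)\quad(\Diamond\alpha\in\Sigma).$$
This relation is transitive and is preserved by the maps $h_F$.

A *$\Sigma$-valuation* is a map $v$ from $\Sigma$ to a chain that commutes with $\bot,\land,\lor,\to$. We also require $v(\Diamond\top)=1$ if $\mathsf D\in X$, and $v\rightsquigarrow v$ if $\mathsf T\in X$. The *type* of $v$ is the total preorder that it induces on $\Sigma$.

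A world $w$ of an $X$-model *realizes* the $\Sigma$-valuation $v_w=e(w,\cdot)$ and its type. Such a type is called *realizable*, and *finitely realizable* if the model can be chosen finite. If $\mathsf 4\in X$ and $R(w,u)=1$, then $v_w\rightsquigarrow v_u$ by (2).

An embedding of a finite subchain of a countable chain into a dense chain extends to the whole chain. Together with Lemma 2.1, this gives:

> (R) If a $\Sigma$-valuation in a dense chain $V$ has a realizable type, then it is itself realized in an $X$-model over $V$. The model can be chosen finite if the type is finitely realizable.

Let $\mathbb I=[0,1]\cap\mathbb Q$.

**Proposition 4.1.** If $\mathsf 4\notin X$, then $\mathbf{GW}_X=\mathbf{GW}^{\rm fin}_X$, and this logic is PSPACE-complete.

*Proof.* We use witnessing pairs as in Section 3, with (4) restricted to the modal formulas of $\Sigma$. Call every type *$0$-good*. Call a type *$(k+1)$-good* if each modal formula of $\Sigma$ is witnessed, at some $\Sigma$-valuation of that type, by a pair $(r,v')$ such that $v'$ has a $k$-good type. Realizable types are $k$-good for every $k$.

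Let $d$ be the modal depth of $\varphi$. By density, a $d$-good type unfolds into a finite tree of depth $d$, with $\Sigma$-valuations $v_x$ and edge labels in $\mathbb I$. Add loops of degree $1$ at all nodes if $\mathsf T\in X$, and at the leaves if $\mathsf D\in X$. With $e(x,p)=v_x(p)$ this is a finite $X$-model. By induction, $e(x,\alpha)=v_x(\alpha)$ whenever $\alpha\in\Sigma$ has modal depth at most $d-\operatorname{depth}(x)$.

Thus $\varphi$ has a countermodel iff it has a finite one, iff some $d$-good type places $\varphi$ strictly below $\top$. The last condition is decidable in alternating polynomial time, since each step chooses a modal formula universally and guesses an order on $2|\Sigma|+1$ values. Alternating polynomial time equals PSPACE [7].

For hardness we use the translation employed in [8], which replaces each variable $p$ of a $\Diamond$-free formula by $\neg\neg p$. The value of the translation in an $X$-model equals the classical value of the formula in the model defined by $R>0$ and $e>0$. This model is serial or reflexive if the original one is. Conversely, classical models are witnessed. Hence the corresponding classical logic K, KD or KT embeds into $\mathbf{GW}_X$, and every normal logic between K and S4 is PSPACE-hard [13]. ∎

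**From now on we assume $\mathsf 4\in X$, unless stated otherwise.**

We shall repeatedly add new worlds to an $X$-model $\langle W,R,e\rangle$; for this purpose $W$ may be empty. Let $S$ be a transitive relation on a new set $U$, reflexive if $\mathsf T\in X$. For $x\in U$, let $\rho_x$ assign values to the worlds of $W$ so that
$$\rho_x(w)\land R(w,w')\le\rho_x(w'),\qquad \rho_y\le\rho_x\ \text{ if }xSy.\tag{5}$$
The *extension* by these data has worlds $W\cup U$. It has $R(x,y)=1$ if $xSy$, $R(x,w)=\rho_x(w)$, and value $0$ on the other new pairs. By (5) it is transitive, and values at the old worlds are unchanged. At $x\in U$, the value of $\Box\psi$ is the least element, if there is one, of
$$\{1\}\cup\{e(y,\psi)\mid xSy\}\cup\{\rho_x(w)\to e(w,\psi)\mid w\in W\}.\tag{6}$$
For $\Diamond\psi$ one takes the greatest element, with $0$ and $\land$ in place of $1$ and $\to$.

A chain is *marked* if it has a greatest element $c$ below $1$. When $c>0$, we write $h$ for $h_{\{c,1\}}$. For $c\in\{0,\frac12\}$, let $V_c$ be the marked chain $([0,c]\cap\mathbb Q)\cup\{1\}$.

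Let $v$ be a $\Sigma$-valuation in a marked chain. Its *demands* are the formulas $\Box\alpha\in\Sigma$ of value $c$ and the formulas $\Diamond\alpha\in\Sigma$ of value $1$. A $\Sigma$-valuation $v'$ in the same chain *meets* such a demand if $v\rightsquigarrow v'$ and $v'(\alpha)$ is $c$ or $1$, respectively. In an $X$-model over a marked chain, a witness $u$ for a demand of $v_w$ satisfies $R(w,u)=1$, so $v_u$ meets that demand.

The next lemma obtains witnesses for all formulas from conditions that mention only $\Sigma$.

**Lemma 4.2.** Let $c\in\{0,\frac12\}$, and let $S$ be a transitive relation on a nonempty set $U$, reflexive if $\mathsf T\in X$. Let $v_x$ ($x\in U$) be $\Sigma$-valuations in $V_c$ such that:

- (a) $xSy$ implies $v_x\rightsquigarrow v_y$;
- (b) every demand of $v_x$ is met by some $v_y$ with $xSy$;
- (c) if $c>0$, every $h\circ v_x$ has a realizable type.

Then all the $v_x$ are realized in an $X$-model over an extension of $V_c$.

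*Proof.* If $c=0$, take the extension of the empty model by $(U,S)$, with $e(x,p)=v_x(p)$ and the variables outside $\Sigma$ set to $0$. It is two-valued, hence witnessed. Conditions (a) and (b) give $e(x,\alpha)=v_x(\alpha)$ by induction on $\alpha\in\Sigma$. If $\mathsf D\in X$, the demand $\Diamond\top$ gives seriality.

Let $c=\frac12$. The chain $V^-=V_c\setminus\{c\}$ is dense. We proceed in three steps.

*Step 1.* We find an $X$-model $\mathfrak M$ over an extension $V'$ of $V^-$, and worlds $f(x)$ for $x\in U$, such that
$$f(x)\text{ realizes }h\circ v_x,\qquad R(f(x),f(y))=1\ \text{ if }xSy.\tag{7}$$
Add to the theory of Lemma 2.1 the order diagram of $V^-$, constants $f(x)$, and the sentences expressing (7). By compactness, it suffices to satisfy (7) over $V^-$ for each finite $U_0\subseteq U$.

By (c) and (R), each $h\circ v_y$ with $y\in U_0$ is realized at a world $m_y$ of an $X$-model $\mathfrak M_y$ over $V^-$. Extend the disjoint union of these models by $U_0$, with the restriction of $S$. For $w$ in $\mathfrak M_y$, put $\rho_x(w)=R(m_y,w)$ if $y=x$ or $xSy$, and $\rho_x(w)=0$ otherwise. Then (5) holds. Let $e(x,p)=e(m_x,p)$. For every formula $\psi$, the set (6) has least element
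$$\bigwedge_{xSy}e(y,\psi)\ \land\bigwedge_{y=x\text{ or }xSy}e(m_y,\Box\psi),$$
where $y$ ranges over the finite set $U_0$. The dual statement holds for $\Diamond\psi$. So the extension is witnessed. It is serial when required, since $x$ inherits the successors of $m_x$.

By induction on $\alpha\in\Sigma$, we have $e(x,\alpha)=h(v_x(\alpha))$. Indeed, for $\Box\psi\in\Sigma$ the term $e(m_x,\Box\psi)$ has the required value, and by (a) no other term is smaller. The case of $\Diamond$ is dual. Thus $f(x)=x$ satisfies (7) on $U_0$.

*Step 2.* Insert a new element $c$ immediately below $1$ in $V'$. The resulting marked chain contains $V_c$, and $h$ fixes $V'$. Let $\mathfrak N$ be the extension of $\mathfrak M$ by $(U,S)$ and
$$\rho_x(w)=c\land R(f(x),w).$$
Condition (5) follows from (7) and transitivity. Put $e(x,p)=v_x(p)$ for $p\in\Sigma$, and $e(x,p)=e(f(x),p)$ otherwise. We show by induction that, for *every* formula $\psi$ and every $x\in U$, the value $e(x,\psi)$ exists and
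$$h(e(x,\psi))=e(f(x),\psi).\tag{8}$$

The propositional cases are immediate. Consider $\Box\psi$, and apply $h$ to the set (6). The term for an old world $w$ becomes $R(f(x),w)\to e(w,\psi)$. The term for $y$ with $xSy$ becomes $e(f(y),\psi)$, which by (7) is the image of the term for $w=f(y)$. The image of (6) therefore has least element $e(f(x),\Box\psi)$. Since $h$ is monotone and its fibres have at most two elements, the set (6) itself has a least element, and (8) holds. The case of $\Diamond\psi$ is dual.

So $\mathfrak N$ is witnessed. If $\mathsf D\in X$, it is serial by (b) for the demand $\Diamond\top$. Hence $\mathfrak N$ is an $X$-model.

*Step 3.* We prove by induction that $e(x,\cdot)$ agrees with $v_x$ on $\Sigma$. By (7) and (8), only modal formulas whose $v_x$-value is $c$ or $1$ need attention.

Let $v_x(\Box\alpha)\ge c$. Then $e(f(x),\Box\alpha)=1$, so all terms coming from old worlds equal $1$. By (a), the terms $v_y(\alpha)$ with $xSy$ are at least $v_x(\Box\alpha)$. If $v_x(\Box\alpha)=c$, one of them equals $c$ by (b).

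Let $v_x(\Diamond\alpha)\ge c$. The greatest term coming from an old world is $c\land e(f(x),\Diamond\alpha)=c$. By (a), the terms $v_y(\alpha)$ with $xSy$ are at most $v_x(\Diamond\alpha)$. If $v_x(\Diamond\alpha)=1$, one of them equals $1$ by (b). ∎

**Proposition 4.3.** For arbitrary $X\subseteq\{\mathsf D,\mathsf T,\mathsf 4\}$, we have $\mathbf{GW}_X=\mathbf{GW}_X^{\rm fin}$ iff $\mathsf 4\notin X$.

*Proof.* By Prop. 4.1 and Lemma 2.4, it suffices to refute $\varphi_0$ in an $X$-model when $\mathsf 4\in X$. Take $\varphi=\varphi_0$, and choose rationals $0<s_0<s_1<\dots<\frac12$. On the crisp frame $(\omega,\le)$ put
$$e(n,a)=n\bmod 2,\qquad e(n,p)=s_n,\qquad e(n,q)=\tfrac12 .$$
At $n$, the formula $\Box(A_j\to q)$ has value $\frac12$. The formula $\Box(A_j\to p)$ has value $s_n$ if $j\equiv n \pmod 2$, and $s_{n+1}$ otherwise. So $\eta$ has value $1$ everywhere, and $\varphi_0$ has value $\frac12$. All extrema needed for $\Sigma$ are attained. Hence the resulting $\Sigma$-valuations $v_n$ in $V_{1/2}$ satisfy (a) and (b) of Lemma 4.2, with $\le$ as $S$.

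Now restrict the frame to $\{n,n+1\}$ and give $q$ the value $1$. In this finite $X$-model, $\eta$ still has value $1$ everywhere, and $n$ realizes $h\circ v_n$. So (c) holds too, and Lemma 4.2 yields an $X$-model refuting $\varphi_0$. ∎

## 5 The Decision Procedure

The *marked type* of a $\Sigma$-valuation $v$ in a marked chain records the order relations among the values of $v$ and $c$. It determines the demands of $v$, whether $c=0$, and, if $c>0$, the type of $h\circ v$.

A marked type $s$ *meets* a demand of a marked type $t$ if this holds for some valuations of these marked types in a common marked chain. Any such pair of valuations can be copied into $V_c$ so that the first becomes a prescribed valuation of marked type $t$. This is trivial for $c=0$, and follows from density below $c$ for $c=\frac12$.

Let $G$ be a set of types. The marked type of $v$ is *supported* by $G$ if $c=0$ or the type of $h\circ v$ is in $G$. We define two monotone operators.

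- Let $Z(G)$ be the largest set of marked types supported by $G$ in which every demand of a member is met by a member. Then $\mathcal F(G)$ is the set of types underlying the members of $Z(G)$.
- The set $\mathcal F^{\rm fin}(G)$ consists of the types underlying those supported marked types $t$ that satisfy the following condition. For each demand of $t$ there are valuations $v,v'$ in a marked chain such that $v$ has marked type $t$, $v'$ meets the demand, and either the type of $v'$ is in $G$ or $v'$ agrees with $v$ on all modal formulas of $\Sigma$.

Let $G_0=\emptyset$, $G_{k+1}=\mathcal F(G_k)$ and $G_\infty=\bigcup_kG_k$. Define $G^{\rm fin}_k$ and $G^{\rm fin}_\infty$ in the same way. Since there are finitely many types, $G_\infty$ and $G^{\rm fin}_\infty$ are fixed points of the respective operators.

**Lemma 5.1.** Every type in $G_\infty$ is realizable.

*Proof.* Assume the statement for $G_k$, and let $t\in Z(G_k)$. Start from a valuation of marked type $t$ in $V_c$. Repeatedly add, for each demand of each node, a child in $V_c$ that meets the demand and has its marked type in $Z(G_k)$. Let $S$ be the proper descendant relation of the resulting tree, or its reflexive closure if $\mathsf T\in X$.

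Condition (a) of Lemma 4.2 holds because $\rightsquigarrow$ is transitive, and is reflexive on $\Sigma$-valuations if $\mathsf T\in X$. Condition (b) holds by construction, and (c) by the induction hypothesis. So the type underlying $t$ is realizable. ∎

**Lemma 5.2.** Every realizable type is in $G_\infty$.

*Proof.* A *collapse* of a type is obtained by merging a final segment of its classes, not including the class of $\bot$, into one class. Every type is a collapse of itself.

We first show by induction that each $G_k$ is closed under collapses. Let $\tau\in G_{k+1}\setminus G_k$, and let $v$ have type $\tau$ and a marked type in $Z(G_k)$. If $c=0$, then $\tau$ has no proper collapse. Otherwise the type $\tau'$ of $h\circ v$ is in $G_k$, so $\tau'\ne\tau$. Hence $\tau'$ results from merging the two top classes of $\tau$, and every proper collapse of $\tau$ is a collapse of $\tau'$.

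For a type $\tau$, put
$$\chi_\tau=\bigwedge_{\alpha\le_\tau\beta}(\alpha\to\beta)\ \land\bigwedge_{\alpha<_\tau\beta}(\alpha\prec\beta),$$
and let $\gamma=\bigvee_{\tau\in G_\infty}\chi_\tau$. By (1), $\alpha\prec\beta$ has value $1$ iff the value of $\alpha$ is below that of $\beta$, or $\beta$ has value $1$. So $e(w,\chi_\tau)=1$ iff the type of $w$ is a collapse of $\tau$. Consequently, in every $X$-model,
$$e(w,\gamma)=1\quad\text{iff}\quad\text{the type of }w\text{ is in }G_\infty.\tag{9}$$

Suppose that $\gamma$ fails in an $X$-model. By Lemma 2.2, there is a world $u$ with $c=e(u,\gamma)<1$ and $e(u,\Box\gamma)\ge c$. Send all values above $c$ to $1$. By Lemma 2.1, we obtain an $X$-model $\mathfrak M$ over a marked chain, in which still $e(u,\gamma)=c$ and $e(u,\Box\gamma)\ge c$.

In $\mathfrak M$, let $U=\{u\}\cup\{x\mid R(u,x)=1\}$. Every $x\in U$ satisfies $e(x,\gamma)\ge c$. If $c>0$, then (9), applied in $h\mathfrak M$, shows that the type of $h\circ v_x$ is in $G_\infty$. So the marked type of $v_x$ is supported by $G_\infty$. Each demand of $v_x$ is met by a witness $y$ with $R(x,y)=1$, and $y\in U$ by transitivity.

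Hence the marked types of all the worlds in $U$ belong to $Z(G_\infty)$. The type of $u$ is therefore in $\mathcal F(G_\infty)=G_\infty$. This contradicts (9). So $\gamma$ is valid in every $X$-model, and the lemma follows from (9). ∎

**Lemma 5.3.** A type is finitely realizable iff it belongs to $G^{\rm fin}_\infty$.

*Proof.* Let $w$ be a world of a finite $X$-model $\mathfrak M$. After setting the variables outside $\Sigma$ to $0$, we may assume that the chain is finite, hence marked. We argue by induction on the size of the chain and, within it, on the size of $K(w)=\{w\}\cup\{u\mid R(w,u)=1\}$.

If $c>0$, then $h\mathfrak M$ is a model over a smaller chain. So the marked type of $v_w$ is supported by $G^{\rm fin}_\infty$. Each demand of $v_w$ is met by some $v_u$ with $R(w,u)=1$, and then $K(u)\subseteq K(w)$. If the inclusion is strict, the type of $u$ is in $G_\infty^{\rm fin}$. Otherwise $u=w$ or $R(u,w)=1$, so $v_u$ and $v_w$ agree on modal formulas by (2). Thus the type of $w$ is in $\mathcal F^{\rm fin}(G^{\rm fin}_\infty)=G^{\rm fin}_\infty$.

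Conversely, assume that the types in $G^{\rm fin}_k$ are finitely realizable, and take a type in $G^{\rm fin}_{k+1}$. Choose in $V_c$ a valuation $v$ of this type and, for each demand $\delta$, a valuation $v_\delta$, as in the definition of $\mathcal F^{\rm fin}$. Call $\delta$ *internal* if $v_\delta$ agrees with $v$ on modal formulas, and *external* otherwise.

By (R), each external $v_\delta$ is realized at a world $m_\delta$ of a finite $X$-model $\mathfrak M_\delta$ over $\mathbb I$. If $c>0$, then $h\circ v$ is likewise realized at a world $m_0$ of a finite $X$-model $\mathfrak M_0$. If $c=0$, omit $\mathfrak M_0$ and the terms coming from it below.

Extend the disjoint union of these models by a set $U$ consisting of a world $x$ with $v_x=v$ and, for each internal $\delta$, a world carrying $v_\delta$. Evaluate variables according to these valuations. Let $S=U\times(U\setminus\{x\})$, together with $(x,x)$ if $\mathsf T\in X$. For all new worlds use the same function $\rho$:
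$$\rho(w)=c\land R(m_0,w)\ \text{ on }\mathfrak M_0,\qquad \rho(m_\delta)=1,\qquad \rho(w)=R(m_\delta,w)\ \text{ elsewhere on }\mathfrak M_\delta .$$
Then (5) holds. We show by induction on formulas that each $z\in U$ realizes $v_z$. For modal formulas of $\Sigma$, the induction hypothesis gives
$$e(z,\Box\alpha)=\bigwedge_{zSy}v_y(\alpha)\ \land\ \big(c\to h(v(\Box\alpha))\big)\ \land\bigwedge_{\delta\text{ external}}\big(v_\delta(\alpha)\land v_\delta(\Box\alpha)\big),$$
$$e(z,\Diamond\alpha)=\bigvee_{zSy}v_y(\alpha)\ \lor\ \big(c\land h(v(\Diamond\alpha))\big)\ \lor\bigvee_{\delta\text{ external}}\big(v_\delta(\alpha)\lor v_\delta(\Diamond\alpha)\big).$$
Every term in the first line is at least $v(\Box\alpha)$. If $v(\Box\alpha)<c$, the middle term attains this value. If $v(\Box\alpha)=c$, the valuation meeting the demand does. Every term in the second line is at most $v(\Diamond\alpha)$. If $v(\Diamond\alpha)\le c$, the middle term attains this value. If $v(\Diamond\alpha)=1$, the valuation meeting the demand does.

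Since $v_z$ agrees with $v$ on modal formulas, the induction is complete. If $\mathsf D\in X$, seriality follows from $v(\Diamond\top)=1$. So $x$ realizes $v$ in a finite $X$-model. ∎

For the lower bound, we use strictly decreasing truth values to single out immediate successors in a transitive frame.

**Lemma 5.4.** Both $\mathbf{GW}_X$ and $\mathbf{GW}^{\rm fin}_X$ are EXPTIME-hard.

*Proof.* Alternating polynomial space equals EXPTIME [7]. Take an alternating polynomial-space machine all of whose branches halt, and whose non-halting configurations have two successors, numbered $0$ and $1$. For a given input, encode configurations by polynomially many bits $B_j$. In polynomial time we can write Boolean formulas $\mathit{Init}$, $\mathit{Rej}$, $\mathit{Ex}$ and $\mathit{Un}$ for the initial, rejecting, existential and universal configurations, the last two being non-halting. We can also write formulas $f_{k,j}$ for bit $j$ of successor $k$.

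Read $B_j$ as $\neg\neg b_j$, where $b_j$ is a variable. All these formulas are then two-valued, and each world encodes a bit string. For $i$ modulo $3$ and $k\in\{0,1\}$, let $\sigma_{i,k}=p_{i+1}\land A_k$. Let $N_{i,k}$ be the conjunction of $\Diamond p_{i+2}\prec\Diamond\sigma_{i,k}$ and, for all $j$, the formulas
$$f_{k,j}\to\big(\Diamond(\sigma_{i,k}\land\neg B_j)\prec\Diamond\sigma_{i,k}\big),\qquad \neg f_{k,j}\to\big(\Diamond(\sigma_{i,k}\land B_j)\prec\Diamond\sigma_{i,k}\big).$$
Define
$$\theta=\neg\mathit{Rej}\land\bigwedge_i\Big(\neg\neg p_i\to\big[(\mathit{Un}\to (N_{i,0}\land N_{i,1}))\land(\mathit{Ex}\to (N_{i,0}\lor N_{i,1}))\big]\Big),$$
$$\beta_i=(\boxdot\theta\land\neg\neg p_i)\to\Diamond p_{i+1},\qquad\psi=\mathit{Init}\to\beta_0 .$$

Suppose that the input is accepted. Order a finite accepting computation tree by the crisp reflexive descendant relation. Let each node encode its configuration, and give $a$ the value $k$ at a node that is successor $k$ of its parent. At depth $d$, give $p_{d\bmod3}$ the value $1/(d+2)$ and the other $p_i$ the value $0$.

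Consider a node of depth $d$ that has child $k$, and let $i\equiv d\pmod 3$. There $\Diamond\sigma_{i,k}$ has value $1/(d+3)$, while each diamond that $N_{i,k}$ requires to be smaller has value at most $1/(d+4)$. So $\theta$ has value $1$ everywhere, and $\psi$ has value at most $1/3$ at the root. Hence $\psi\notin\mathbf{GW}^{\rm fin}_X$.

Conversely, let a world $w$ of an $X$-model encode a reachable configuration $C$, and let $e(w,\beta_i)<1$. We show that $C$ leads to acceptance, by induction on the height of its computation tree. We have $e(w,p_i)>0$ and $r=e(w,\boxdot\theta)>e(w,\Diamond p_{i+1})$. Since $r>0$, the configuration $C$ is not rejecting. If $C$ is non-halting, then $e(w,N_{i,k})\ge r$ for both $k$ or for some $k$, according as $C$ is universal or existential.

Fix such a $k$, and let $s=e(w,\Diamond\sigma_{i,k})$, so that $s<r$. By (1), each comparison required by $N_{i,k}$ holds as a strict inequality. In particular $e(w,\Diamond p_{i+2})<s$. Let $u$ be a witness for $\Diamond\sigma_{i,k}$. Then $u$ encodes successor $k$ of $C$, since a wrong bit would give one of the smaller diamonds a value at least $s$. Moreover $R(w,u)\ge s$ and $e(u,p_{i+1})\ge s>0$. By (2), $e(u,\boxdot\theta)\ge s>e(u,\Diamond p_{i+2})$. Thus $e(u,\beta_{i+1})<1$, and the induction hypothesis applies to $u$.

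So $\psi\notin\mathbf{GW}_X$ implies acceptance. Since $\mathbf{GW}_X\subseteq\mathbf{GW}^{\rm fin}_X$, membership of $\psi$ in either logic is equivalent to rejection. The lemma follows because EXPTIME is closed under complement. ∎

Combining the four lemmas, we obtain the main result.

**Proposition 5.5.** Let $\mathsf 4\in X\subseteq\{\mathsf D,\mathsf T,\mathsf 4\}$. The validity problems for $\mathbf{GW}_X$ and $\mathbf{GW}^{\rm fin}_X$ are EXPTIME-complete. For a formula with $n$ subformulas, both are decidable in time $2^{O(n\log n)}$. If the formula fails in a finite $X$-model, it fails in one with $2^{2^{O(n\log n)}}$ worlds.

*Proof.* By Lemmas 5.1 and 5.2, $\varphi\in\mathbf{GW}_X$ iff every type in $G_\infty$ places $\varphi$ in the class of $\top$. By Lemma 5.3, the same holds for $\mathbf{GW}^{\rm fin}_X$ and $G^{\rm fin}_\infty$.

A pair of $\Sigma$-valuations in a marked chain is described by a total preorder on $2|\Sigma|+1$ elements. There are $2^{O(n\log n)}$ such preorders. Enumerating them gives all marked types and all ways of meeting their demands. We compute $Z(G)$ by starting from the supported marked types and repeatedly deleting any that has a demand met by no remaining one. We compute $\mathcal F^{\rm fin}(G)$ directly from the enumeration. Both outer iterations stabilize after $2^{O(n\log n)}$ rounds. This proves the time bound, and Lemma 5.4 gives hardness.

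Finally, suppose that the types in $G_k^{\rm fin}$ are realized in models with at most $m$ worlds. The construction in Lemma 5.3 realizes those in $G_{k+1}^{\rm fin}$ with at most $(|\Sigma|+1)(m+1)$ worlds. The size bound follows from the bound on the number of rounds. ∎

## 6 Conclusions and Future Work

We have axiomatized the witnessed Gödel modal logics determined by seriality, reflexivity and transitivity, and found their exact complexity. The agreement between witnessed and finite models proved in [8] survives the first two conditions and fails under the third. In the transitive case, the two semantics give different logics, both EXPTIME-complete.

Our results concern $[0,1]$-valued accessibility. The construction in Lemma 4.2 uses edges of an intermediate degree, so it does not decide the logic of witnessed transitive *crisp* models. We leave that problem open.

Two proof-theoretic questions also remain. The calculus $\mathcal H_X$ is not analytic, and we have not extended the constraint calculus of [8] itself. Prop. 2.3 shows that a transitive version must reject some infinite branches on which every subformula is witnessed, and the stages $G_k$ may provide a suitable rank condition. It would also be interesting to axiomatize $\mathbf{GW}_X^{\rm fin}$ in the transitive case.

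## References

[1] P. Balbiani, M. Diéguez, D. Fernández-Duque & B. McLean (2024): *Constructive S4 modal logics with the finite birelational frame property*. arXiv:2403.00201.

[2] S. Borgwardt, F. Distel & R. Peñaloza (2014): *Decidable Gödel description logics without the finitely-valued model property*. In: KR 2014.

[3] S. Borgwardt & R. Peñaloza (2017): *Algorithms for reasoning in very expressive description logics under infinitely valued Gödel semantics*. International Journal of Approximate Reasoning 83, pp. 60–101.

[4] X. Caicedo, G. Metcalfe, R. Rodríguez & J. Rogger (2017): *Decidability of order-based modal logics*. Journal of Computer and System Sciences 88, pp. 53–74.

[5] X. Caicedo & R. O. Rodríguez (2010): *Standard Gödel modal logics*. Studia Logica 94, pp. 189–214.

[6] X. Caicedo & R. O. Rodríguez (2015): *Bi-modal Gödel logic over [0,1]-valued Kripke frames*. Journal of Logic and Computation 25, pp. 37–55.

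[7] A. K. Chandra, D. C. Kozen & L. J. Stockmeyer (1981): *Alternation*. Journal of the ACM 28, pp. 114–133.

[8] M. Ferrari, C. Fiorentini, P. Giardini & R. O. Rodriguez (2026): *A Gödel modal logic over witnessed models*. In: AiML 2026, EPTCS 447, pp. 355–373. arXiv:2606.31906.

[9] M. Ferrari, C. Fiorentini & R. O. Rodriguez (2025): *A Gödel modal logic over witnessed crisp models*. In: TABLEAUX 2025.

[10] G. Fischer Servi (1984): *Axiomatizations for some intuitionistic modal logics*. Rendiconti del Seminario Matematico, Università e Politecnico di Torino 42, pp. 179–194.

[11] P. Hájek (2005): *Making fuzzy description logic more general*. Fuzzy Sets and Systems 154, pp. 1–15.

[12] P. Hájek & P. Cintula (2006): *On theories and models in fuzzy predicate logics*. Journal of Symbolic Logic 71, pp. 863–880.

[13] R. E. Ladner (1977): *The computational complexity of provability in systems of modal propositional logic*. SIAM Journal on Computing 6, pp. 467–480.

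[14] V. R. Pratt (1979): *Models of program logics*. In: FOCS 1979, pp. 115–122.
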